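\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\Scal{\mathcal{S}}
\def\SZ{\mathcal{S}_{\mathcal{Z}}}
\def\bz{\mathbf{z}}
\def\bc{\mathbf{c}}
\def\bpsi{\boldsymbol{\psi}}
\def\btheta{\boldsymbol{\theta}}
\def\tP{\tilde{P}}
\def\E{\mathbb{E}}

\title{\textbf{A short proof of the error bound for noisy inference in latent position network models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Latent position models for networks can be fitted more quickly by rounding positions to a grid inside a Metropolis-within-Gibbs sampler.
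Rastelli, Maire and Friel proved that, for $N$ nodes and boxes of side $b$, this changes the law of the sampler by at most a constant times $bN^2$ times a mixing factor, at every iteration.
In this paper, we give a short and self-contained proof of their theorem.
We write the error exactly as a single sum over the accept--reject decisions of the run, and bound the terms one by one.
No estimate of the distance between transition kernels is needed, and no perturbation theorem is invoked.
The hypotheses and the mixing factor are those of the original result, and the constant is explicit.
\end{abstract}

\section{Introduction}\label{sec:intro}
Since the work of \citet{hoff}, latent position models (LPMs) have been a standard tool in the statistical analysis of networks.
They place the nodes at unobserved points of the plane, and let the distance between two points govern the chance of an edge.
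Bayesian inference is typically performed with a Metropolis-within-Gibbs (MwG) sampler, which becomes slow on large networks because each sweep visits every pair of nodes.
\citet{rmf}, hereafter RMF, reduce this cost with an algorithm called \texttt{NoisyLPM}, in which nodes are represented by the centres of the grid boxes that contain them.
Their main result (Theorem~2 in their paper) bounds the total variation distance between the exact and the noisy samplers, uniformly over starting points and run lengths.

The original proof bounds the error in the acceptance probabilities and then propagates it in three stages.
A total variation computation for kernels with atoms deals with one update.
An induction based on operator norms deals with one sweep.
Finally, a perturbation theorem of \citet{mitrophanov} deals with the whole run.

Here we replace all three stages with one identity.
The two samplers make the same kind of proposals and differ only in how often they accept them.
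As a consequence, the error in the probability of any final event is
\[
 \sum_{\text{decisions}} \E\big[(\text{error in the acceptance probability})\times(\text{effect of accepting})\big],
\]
where the effect of accepting is the change in the probability of that event if the run is completed with the exact sampler.
The first factor is small because the grid is fine.
The second is small, except in the last few sweeps, because the exact sampler forgets its past.
Adding up the terms gives the theorem.

The paper is organised in the following way.
Section~\ref{sec:literature} discusses earlier work.
Sections~\ref{sec:lpm}, \ref{sec:assumptions} and~\ref{sec:noisy} describe the model, the assumptions and the noisy sampler, respectively.
Section~\ref{sec:theory} derives the theorem from two propositions, which are proved in full in Appendix~\ref{app}.

\section{Review of related literature}\label{sec:literature}
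The analysis of RMF follows that of \citet{alquier}, who applied the bound of \citet{mitrophanov} to noisy Metropolis--Hastings algorithms.
That bound rests on a telescoping expansion of $\tP^t-P^t$, and \citet{rs} use the same expansion to obtain Wasserstein bounds.
In all of these works, one first estimates the distance between the two kernels and then propagates it in time.

Telescoping is also the idea behind our identity, and we claim no novelty for it.
Exchanging one random ingredient at a time goes back to \citet{lindeberg}.
Moreover, if accepting and rejecting are viewed as two actions, then our identity is a finite-horizon case of the performance difference lemma of \citet{kl}.
Our contribution is to apply this device once, directly to the individual decisions, which makes the intermediate results on kernels unnecessary.
In the numbering of the arXiv version of RMF, our Proposition~\ref{prop:aggregate} takes the place of their Lemmas~1--2, Propositions~1--3 and Corollaries~1--2, together with Mitrophanov's theorem.
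Our Proposition~\ref{prop:acceptance} is their Theorem~1 with explicit constants, and its proof is a condensed form of theirs.

Couplings offer another route to perturbation bounds.
\citet{nicholls} couple the decisions of two samplers and study the time at which they separate.
\citet{jm} and \citet[Theorem~19.2.1]{rsq} give short proofs for general chains, but they assume a one-step contraction, which is not among the hypotheses considered here.

More recently, \citet{ls} have proposed other approximate samplers for LPMs, with better accuracy guarantees.
These guarantees concern the stationary distributions of different algorithms, under different assumptions, and so they do not contain the theorem of RMF.

\section{Latent position models}\label{sec:lpm}
\subsection{Definition}
We observe an undirected graph on $N$ nodes, with edge indicators $y_{ij}=y_{ji}\in\{0,1\}$.
The unknowns are the positions $\bz_1,\dots,\bz_N\in\mathbb{R}^2$ and a vector $\bpsi$ of $K$ global parameters, where $K$ is fixed.
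Given these, edges appear independently with probabilities $\rho(|\bz_i-\bz_j|,\bpsi)$.
Let $g_1=\log\rho$ and $g_0=\log(1-\rho)$.
At the state $x=(\bz_1,\dots,\bz_N,\bpsi)$, the log-likelihood is $\frac12\sum_{i\neq j}\ell_{ij}(x)$, with the sum taken over ordered pairs and
\[
 \ell_{ij}(x):=g_{y_{ij}}\big(|\bz_i-\bz_j|,\bpsi\big).
\]

\subsection{Bayesian inference}
We give the unknowns a prior density and denote the posterior by $\pi$.
One sweep of the MwG sampler, whose kernel we call $P$, performs $R=N+K$ updates in a fixed order, one for each position and one for each global parameter.
From the state $x$, update $r$ draws a proposal $x'\sim Q_r(x,\cdot)$ that changes only the parameter concerned, and accepts it with probability
\begin{equation}\label{eq:alpha}
 \alpha_r(x,x'):=1\wedge\Big\{w_r(x,x')\,e^{h_r(x')-h_r(x)}\Big\}.
\end{equation}
Here $\wedge$ denotes the minimum, $w_r\in[0,\infty]$ is the product of the prior ratio and the proposal ratio, and
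\begin{equation}\label{eq:h}
 h_r:=\sum_{j:\,j\neq i}\ell_{ij}\quad\text{for the update of }\bz_i,
 \qquad
 h_r:=\frac12\sum_{i\neq j}\ell_{ij}\quad\text{for the update of }\psi_k.
\end{equation}
A proposal that leaves the parameter space is always rejected, so we record it as $x'=x$.

\section{Assumptions}\label{sec:assumptions}
We work under the three assumptions of RMF.
The total variation distance is $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$.

\begin{assumption}\label{ass:bounded}
Each position lies in $\SZ:=[-S,S]^2$ and each global parameter lies in a bounded interval.
The resulting parameter space is denoted by $\Scal$.
\end{assumption}

\begin{assumption}\label{ass:link}
The function $\rho$ takes values in $[p^{\mathcal L},p^{\mathcal U}]\subset(0,1)$.
In addition, there is a constant $\kappa_0>0$ such that
\[
 |\rho(d,\bpsi)-\rho(d',\bpsi)|\leq\kappa_0\,|d-d'|
\]
for all admissible $\bpsi$ and all distances $d,d'$ between points of $\SZ$.
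\end{assumption}

We write $p_*:=p^{\mathcal L}\wedge(1-p^{\mathcal U})$.
RMF also ask that $\rho$ be non-increasing in the distance, but we will not need this.

\begin{assumption}\label{ass:ergodic}
There are $C<\infty$ and $\tau\in(0,1)$ such that $\|P^s(x,\cdot)-\pi\|\leq C\tau^s$ for all $x\in\Scal$ and all integers $s\geq0$.
\end{assumption}

\begin{remark}\label{rem:lambda}
Since $\pi$ has no atoms, the case $s=0$ gives $C\geq1$.
Hence
\[
 \lambda:=\big\lceil\log(1/C)/\log\tau\big\rceil
\]
is a non-negative integer.
This normalisation is implicit in the statement of RMF, whose upper bound could otherwise be negative.
\end{remark}

\section{Grid approximation and noisy MCMC}\label{sec:noisy}
Partition $\SZ$ into square boxes of side $b$, and let $\bc_j$ be the centre of the box that contains $\bz_j$.
(If the outer boxes are allowed to overhang $\SZ$, then Assumption~\ref{ass:link} is understood to cover the distances to their centres, as it must in the original proof.)
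The noisy version of $\ell_{ij}$ is
\[
 \tilde\ell_{ij}(x):=g_{y_{ij}}\big(|\bz_i-\bc_j|,\bpsi\big).
\]
\texttt{NoisyLPM} uses the same $Q_r$ and $w_r$ as the exact sampler, with $\tilde\ell_{ij}$ in place of $\ell_{ij}$ in \eqref{eq:h}.
This defines $\tilde h_r$, then $\tilde\alpha_r$ through \eqref{eq:alpha}, and finally the sweep kernel $\tP$.
Grouping the nodes $j$ by box recovers the noisy full-conditionals of RMF, which are written in terms of counts of edges and non-edges.

\begin{remark}\label{rem:variant}
RMF also describe their algorithm as using the noisy log-likelihood $\frac12\sum_{i\neq j}\tilde\ell_{ij}$ in every update.
For the update of $\bz_i$, this amounts to taking $\tilde h_r=\frac12\sum_{j:\,j\neq i}(\tilde\ell_{ij}+\tilde\ell_{ji})$, which in general gives a different chain.
Our results hold for both versions.
\end{remark}

\section{Theoretical guarantees}\label{sec:theory}
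We first treat a generic noisy MwG sampler, and then specialise to LPMs.

\subsection{Accumulated error of a noisy MwG sampler}
\begin{proposition}\label{prop:aggregate}
Let $P$ and $\tP$ be sweeps of $R$ accept--reject updates with the same proposal kernels $Q_r$, and with acceptance probabilities satisfying $|\alpha_r-\tilde\alpha_r|\leq\omega_r$ everywhere.
If $P$ satisfies Assumption~\ref{ass:ergodic}, then for every starting point $\btheta$ and every $t\geq1$:
\[
 \|\delta_{\btheta}P^t-\delta_{\btheta}\tP^t\|\leq2\,\bigg(\sum_{r=1}^R\omega_r\bigg)\sum_{s=0}^{t-1}\big(1\wedge C\tau^s\big).
\]
\end{proposition}
The proof, which consists of the identity announced in Section~\ref{sec:intro}, is in Appendix~\ref{app:aggregate}.

\subsection{Errors caused by the grid}
\begin{proposition}\label{prop:acceptance}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:link} hold, and put $\eta:=\kappa_0b/(\sqrt2\,p_*)$.
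Then $|\alpha_r-\tilde\alpha_r|$ is at most $2(N-1)\eta$ for the update of a position, and at most $N(N-1)\eta$ for the update of a global parameter.
\end{proposition}
The proof is in Appendix~\ref{app:acceptance}.
The two propositions combine to give the main result.

\begin{theorem}[RMF, Theorem 2]\label{thm:main}
Under Assumptions~\ref{ass:bounded}, \ref{ass:link} and~\ref{ass:ergodic}, for every $\btheta\in\Scal$ and every $t\geq1$:
\begin{equation}\label{eq:main}
 \|\delta_{\btheta}P^t-\delta_{\btheta}\tP^t\|\leq\left(\lambda+\frac{C\tau^\lambda}{1-\tau}\right)\kappa\,bN^2,
\end{equation}
where the constant $\kappa:=\sqrt2\,(K+2)\,\kappa_0/p_*$ depends on neither $b$ nor $N$.
\end{theorem}
\begin{proof}
A sweep updates $N$ positions and $K$ global parameters.
By Proposition~\ref{prop:acceptance}, we can therefore apply Proposition~\ref{prop:aggregate} with
\[
 2\sum_{r=1}^R\omega_r=2(K+2)N(N-1)\eta\leq\kappa\,bN^2.
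\]
Bounding $1\wedge C\tau^s$ by $1$ for $s<\lambda$ and by $C\tau^s$ for $s\geq\lambda$, we see that the sum over $s$ is at most $\lambda+C\tau^\lambda/(1-\tau)$.
\end{proof}

\begin{remark}
If $\tilde\pi$ is any invariant distribution of $\tP$, then averaging over $\btheta\sim\tilde\pi$ and letting $t\to\infty$ shows that the right-hand side of \eqref{eq:main} also bounds $\|\pi-\tilde\pi\|$.
\end{remark}

\subsection{Note on the size of the bound}
As in the original theorem, the constants $C$ and $\tau$ describe the exact sampler.
They do not involve $b$, but they may depend on $N$ and on the observed graph.
We have not improved the order $bN^2$, and \citet{ls} point out that a bound of this order is uninformative for the coarse grids used in practice.

\section{Conclusions}
We have shown that the error bound for \texttt{NoisyLPM} follows from one identity for accept--reject samplers and one Lipschitz estimate.
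The model enters the argument only through the inequality $|\ell_{ij}-\tilde\ell_{ij}|\leq\eta$.
Hence the same proof applies in any latent dimension and to boxes of any shape, once $b/\sqrt2$ is replaced by the largest distance between a point and the centre that represents it.

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Proposition \ref{prop:aggregate}}\label{app:aggregate}
\begin{proof}
Fix an event $A$.
Number the updates of the $t$ sweeps as $m=1,\dots,n$, where $n=tR$, and extend $\alpha_m$ and $\tilde\alpha_m$ periodically.
Run the \emph{noisy} sampler from $X_0=\btheta$, writing $X_m'$ for the proposal at update $m$ and $X_m$ for the state after it.
Let $f_m(x)$ be the probability that the \emph{exact} updates $m+1,\dots,n$, started at $x$, end in $A$.
In particular, $f_0(X_0)=P^t(\btheta,A)$ and $\E f_n(X_n)=\tP^t(\btheta,A)$.

The effect of accepting at update $m$ is $D_m:=f_m(X_m')-f_m(X_{m-1})$.
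With both acceptance probabilities evaluated at $(X_{m-1},X_m')$, we have
\begin{align*}
 \E f_m(X_m)&=\E\big[f_m(X_{m-1})+\tilde\alpha_mD_m\big],\\
 \E f_{m-1}(X_{m-1})&=\E\big[f_m(X_{m-1})+\alpha_mD_m\big].
\end{align*}
The first line describes the noisy update.
The second holds because $f_{m-1}$ is the mean of $f_m$ after one exact update, which uses the same proposal kernel.
Subtracting and summing over $m$ gives
\begin{equation}\label{eq:identity}
 \tP^t(\btheta,A)-P^t(\btheta,A)=\sum_{m=1}^{n}\E\big[(\tilde\alpha_m-\alpha_m)\,D_m\big].
\end{equation}

Consider the sweep that is followed by exactly $s$ further sweeps, where $0\leq s\leq t-1$.
For $m$ in this sweep, every value of $f_m$ is an average of values of $P^s(\cdot,A)$, and so lies within $1\wedge C\tau^s$ of $\pi(A)$.
Thus $|D_m|\leq2(1\wedge C\tau^s)$, and the sweep contributes at most $2(1\wedge C\tau^s)\sum_r\omega_r$ in absolute value to \eqref{eq:identity}.
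Summing over $s$ and taking the supremum over $A$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:acceptance}}\label{app:acceptance}
\begin{proof}
Replacing $\bz_j$ with $\bc_j$ changes its distance from $\bz_i$ by at most $|\bz_j-\bc_j|\leq b/\sqrt2$.
Both $\rho$ and $1-\rho$ are at least $p_*$, so $g_0$ and $g_1$ are $(\kappa_0/p_*)$-Lipschitz in the distance.
Hence $|\ell_{ij}-\tilde\ell_{ij}|\leq\eta$ on $\Scal$.
By \eqref{eq:h}, it follows that $|h_r-\tilde h_r|$ is at most $(N-1)\eta$ for a position, and at most $\frac12N(N-1)\eta$ for a global parameter.
The same holds for the version in Remark~\ref{rem:variant}, since $\ell_{ij}=\ell_{ji}$.

For each $w\in[0,\infty]$, the map $u\mapsto1\wedge we^u$ is $1$-Lipschitz: its slope is $we^u$ while $we^u<1$, and it is constant afterwards.
Therefore \eqref{eq:alpha} gives $|\alpha_r-\tilde\alpha_r|\leq2\sup_{\Scal}|h_r-\tilde h_r|$, as required.
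\end{proof}

\end{document}
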